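\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eo}{\mathbb{E}_{\otimes}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{\Large\textbf{How Many Bins Does the Front Door Need?\\ Discretizing Actions and Mediators in Confounded Offline Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mediators allow reinforcement learning (RL) from confounded offline data through front-door adjustment. When the action and mediator spaces are large, it has been recommended to discretize them first. However, the bins no longer satisfy the front-door criterion. We determine how much error remains under the best discretization into $K$ bins, chosen with full knowledge of the model. Let $H$ be the effective horizon, $\delta$ the strength of the action's effect on the mediator, and $\chi$ the strength of confounding. For large $K$, the worst-case value error has exact order $\delta\chi\sqrt{H^3/\log K}$, and the regret has $\min(1,\delta\sqrt H)$ times that order. No smoothness or dimension enters these bounds. If the bins must preserve the whole law of the reward and next state, the exact order in total variation is $\delta\sqrt{\log(1+\chi^2)/\log\log K}$. Accuracy $\varepsilon$ therefore takes $\exp\Theta(\varepsilon^{-2})$ bins for one reward and $\exp\exp\Theta(\varepsilon^{-2})$ bins for all rewards. Without a bound on the confounding, no number of bins depending only on $\varepsilon$, $\delta$ and $H$ suffices.
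\end{abstract}

\section{Introduction}\label{sec:intro}

Offline RL learns a policy from decisions that were logged in the past. If those decisions used information that was not recorded, the data are confounded. An observed mediator that carries the entire effect of the action restores identification, by the front-door formula \citep{pearl2009,wang2021,shi2022}. \citet{wang2024} build two policy learning algorithms on this formula, CAL and its pessimistic version PESCAL, for the confounded mediated Markov decision process (M2DP). Both sum over actions and mediators. For large spaces, that paper closes by recommending that the two variables be discretized.

To see why this matters, consider a ride-hailing platform with a catalogue of promotions. The action is the promotion that is sent. The mediator is the list of discounts that the rider finally sees, across services and time slots. An analyst who groups these lists into bins loses two things. Part of the effect of the action now bypasses the mediator's bin, and the action's bin no longer blocks the path from the mediator to the confounder. More data repair neither loss.

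We ask whether a good discretization exists at all, and how large it must be. In neighboring problems the answer is reassuring. A learner who knows that there is no confounding loses nothing with two well-chosen action bins, namely the optimal action and the rest. For back-door adjustment of a binary treatment, strata of the propensity score work for every outcome and any number of covariates, and five strata typically remove about 90\% of the bias \citep{cochran1968,rosenbaum1984}. We show that front-door adjustment has no comparable stratification.

\subsection{Contributions}

First, we prove that every M2DP with overlapping mediator distributions and bounded confounding has a discretization whose error is of order $1/\sqrt{\log K}$, however large its spaces are (Theorem~\ref{thm:upper}). Second, we prove matching lower bounds for both the value and the regret (Theorem~\ref{thm:lower}). They hold against every discretization, including randomized ones. Once $K$ exceeds a polynomial in $H$, $1/\delta$ and $1/\chi$, the bounds agree up to absolute constants in all four parameters. Third, we show that bins which serve every outcome, as propensity strata do, are exponentially more expensive still: their exact rate is $1/\sqrt{\log\log K}$ (Theorem~\ref{thm:kernel}).

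\subsection{Related Works}

The closest work is \citet{ou2026}. For a binary treatment and a fixed grid on a low-dimensional mediator, they write the coarsening bias of the front-door functional as a within-bin covariance. Under smoothness they bound it by $O(1/K)$ in one dimension, and they reduce it to $O(1/K^2)$ with a correction that uses the unbinned mediator. Our Lemma~\ref{lem:bias} is a two-sided form of their identity. \citet{dolmatov2026} quantize mediators to learn treatment regimes, with rates that deteriorate with dimension, and \citet{guo2023} give front-door estimators that avoid binning. To our knowledge, neither a dimension-free upper bound nor a lower bound over all discretizations was known, even for a single decision. \citet{imbens2000} observed the related qualitative fact that multi-valued treatments have no common scalar propensity score.

Several of our tools come from elsewhere. The size $\exp\Theta(\varepsilon^{-2})$ is familiar from the weak regularity lemma \citep{frieze1999,conlon2012} and from covariance loss \citep{boedihardjo2021,jain2022}. Lemma~\ref{lem:quant} belongs to this family, as do the decompositions of \citet{eldan2020}. The idea that an entropy penalty limits the number of cells comes from quantization theory \citep{chou1998}. We also use the total variance argument of \citet{azar2013} and the entropy bound for random access codes \citep{ambainis2002}.

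\subsection{Organization of the Paper}

Section~\ref{sec:prelim} defines the model and the error of a discretization. Section~\ref{sec:method} computes the bias and constructs the bins. Section~\ref{sec:theory} states the main results, Section~\ref{sec:example} works through the example behind the lower bound, and Section~\ref{sec:disc} concludes. The longer proofs are in the Supplementary Materials.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\subsection{Confounded MDP with Mediator}

We use the model of \citet{shi2022} and \citet{wang2024}. At state $s$, the offline process draws a hidden confounder, an action, a mediator, and then a reward and next state:
\[
C\sim p_c(\cdot|s),\quad A\sim p_a(\cdot|s,C),\quad M\sim p_m(\cdot|s,A),\quad (R,S')\sim p(\cdot|s,C,M).
\]
An online policy draws $A$ without seeing $C$. Rewards lie in $[0,1]$, the discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. We write $V^\pi$ for the value of a policy, $\pi^*$ for an optimal deterministic stationary policy, and $V^*=V^{\pi^*}$.

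All spaces are finite but of unrestricted size, and the confounder, action and mediator spaces may depend on the state. Let $p_b(a|s)$ and $\mu(m|s)$ be the offline marginals of $A$ and $M$. We take $p_c$, $p_b$ and $\mu$ to be positive, so that coverage plays no role. Define
\[
w_s(a,m)=\frac{p_m(m|s,a)}{\mu(m|s)},\qquad v_s(a,c)=\frac{p_a(a|s,c)}{p_b(a|s)}.
\]

\begin{assumption}[Mediator Overlap]\label{as:overlap}
For some $\delta\in(0,1/2]$, $|w_s(a,m)-1|\le\delta$ for all $s,a,m$.
\end{assumption}

\begin{assumption}[Confounding Strength]\label{as:conf}
For some $\chi\in(0,\infty]$ and all $s$,
\[
\sum_{a,c}p_b(a|s)p_c(c|s)\{v_s(a,c)-1\}^2\le\chi^2 .
\]
\end{assumption}

Assumption~\ref{as:overlap} is a form of mediator positivity that remains meaningful in large spaces. A small $\delta$ describes the weak treatment effects that \citet{wang2024} report for ride-hailing. Assumption~\ref{as:conf} holds with $\chi^2=(\Gamma-1)^2/\Gamma$ under the sensitivity model $\Gamma^{-1}\le v_s\le\Gamma$, and it is void when $\chi=\infty$. Let $\mathfrak M(\delta,\chi,H)$ be the class of M2DPs satisfying both assumptions.

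\subsection{Discretization and Its Error}

\begin{definition}
A $K$-discretization consists of two Markov kernels for each state. One maps the action to a label $I\in\{1,\dots,K\}$. The other, with independent randomness, maps the mediator to a label $J\in\{1,\dots,K\}$. It is \emph{hard} if all the kernels are deterministic.
\end{definition}

Labels of probability zero are discarded. Executing label $i$ online, written $do(i)$, means drawing $A$ from its offline law given $S=s$ and $I=i$. Let $\bar p_b(i|s)$ and $\bar p_m(j|s,i)$ be the offline laws of the labels. The front-door formula applied to the labels gives the kernel
\begin{equation}\label{eq:kernel}
\bar\PP(\cdot|s,i)=\sum_{j,i'}\bar p_m(j|s,i)\,\bar p_b(i'|s)\,\PP\{(R,S')\in\cdot\mid S=s,I=i',J=j\}.
\end{equation}
Write $\bar\E$ for expectation under this kernel. Let $\bar V$ be the unique solution of
\begin{equation}\label{eq:bellman}
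\bar V(s)=\max_i\bar\E\{R+\gamma\bar V(S')|s,i\},
\end{equation}
and let $\bar\pi$ execute a maximizing label, with ties broken in proportion to $\bar p_b$.

These objects are the large-sample targets of tabular CAL on the binned data. They are also the targets of PESCAL, whose penalty vanishes as the sample grows. The next observation shows that they do not depend on these particular algorithms.

\begin{proposition}\label{prop:same}
The binned data $(S_t,I_t,J_t,R_t)_{t\ge0}$ have the offline law of a confounded M2DP whose optimal value is $\bar V$ and in which $\bar\pi$ is optimal.
\end{proposition}

\begin{proof}
Draw the confounder $i'$ from $\bar p_b$, and let the logged action equal $i'$. Use the mediator kernel $\bar p_m$ and the outcome kernel $\PP(\cdot|s,i',j)$. The online kernel of this model is \eqref{eq:kernel}.
\end{proof}

Hence any method that is consistent for finite M2DPs reports $\bar V$ when it is given the bins, and no test on the binned data can reveal a problem. We measure the damage by
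\[
\mathrm{Err}=\|\bar V-V^*\|_\infty,\quad
\mathrm{Reg}=\|V^*-V^{\bar\pi}\|_\infty,\quad
\mathrm{Dist}=\max_{s,i}\mathrm{TV}\big\{\bar\PP(\cdot|s,i),\PP(\cdot|s,do(i))\big\}.
\]

\section{Discretized Causal Learning}\label{sec:method}

\subsection{The Bias in a Discretized M2DP}

Fix a state and drop it from the notation. Let $\Eo$ denote expectation when $C$, $(A,I)$ and $(M,J)$ are independent, each with its offline law. The true offline law has density $v(A,C)w(A,M)$ with respect to this product. Put
\[
w_i(m)=\Eo\{w(A,m)|I=i\},\qquad \bar w(i,j)=\Eo(w|I=i,J=j).
\]
Both lie in $[1-\delta,1+\delta]$. For a bounded function $Y$ of $(R,S')$, put
\[
y(c,m)=\E(Y|c,m),\quad u(m)=\Eo\, y(C,m),\quad Q(a,m)=\Eo\{v(a,C)y(C,m)\}.
\]
Here $Q(a,m)=\E(Y|a,m)$, which is the mediated optimal Q-function when $Y=R+\gamma V^*(S')$. Inside an expectation, $w$, $\bar w$, $Q$, $u$ and $y$ without arguments are evaluated at the random variables.

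\begin{lemma}\label{lem:bias}
We have $\bar\E(Y|i)=\Eo\{\bar w(i,J)\,wQ/\bar w\}$. The bias $b_i=\bar\E(Y|i)-\E\{Y|do(i)\}$ equals $\Lambda(\bar w(i,\cdot))+e_i$, where
\[
\Lambda(\phi)=\Eo\Big\{\phi(J)\,\frac{w-\bar w}{\bar w}\,Q\Big\},\qquad e_i=\Eo[\{\bar w(i,J)-w_i(M)\}u].
\]
\end{lemma}

\begin{proof}
Substitute $\bar p_m(j|i)=\bar w(i,j)\PP(J=j)$ and $\E(Y|i',j)=\Eo(wQ|i',j)/\bar w(i',j)$ into \eqref{eq:kernel}. For the second claim, use $\Eo(Q|M,J)=u$ and $\E\{Y|do(i)\}=\Eo\{w_i(M)u\}$.
\end{proof}

Since $\sum_i\bar p_b(i)\bar w(i,j)=1$, we also obtain
\begin{equation}\label{eq:avg}
\sum_i\bar p_b(i)\,\bar\E(Y|i)=\Eo(wQ/\bar w).
\end{equation}

\subsection{Entropy-Penalized Binning}

\textbf{Intuition Behind the Construction.} The main bias term is a covariance between $w$ and $Q$ within rectangles. In high dimension, no small partition makes $w$ nearly constant on rectangles. However, $Q-u$ is an average over $c$ of the products $\{v(a,c)-1\}\{y(c,m)-u(m)\}$, and Assumption~\ref{as:conf} bounds their size. So it is enough for the residual $w-\bar w$ to be nearly uncorrelated with products. This holds when, within each bin, the mediator distributions vary little in any single direction.

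\begin{lemma}\label{lem:quant}
Let $Z$ take finitely many values, and let $\Phi=\Phi(Z)$ lie in a subset of a Euclidean space with diameter at most $D$. For $L\ge2$, put $\lambda=2D^2/\log L$. Let $\mathcal P$ be a partition of the support of $Z$ that minimizes
\[
\E\|\Phi-\E(\Phi|\mathcal P)\|^2+\lambda\sum_{B\in\mathcal P}\PP(B)\log\frac1{\PP(B)} .
\]
Then $\mathcal P$ has at most $L$ cells. For every cell $B$ and every vector $g$ with $\|g\|\le1$, the variable $f=\langle\Phi-\E(\Phi|B),g\rangle$ satisfies
\[
\E(f^2|B)\le3\lambda,\qquad \E\{e^{f^2/(2\lambda)}|B\}\le5 .
\]
\end{lemma}

The proof is in Supplementary~\ref{s:quant}. We apply the lemma once to the actions and once to the mediators.

\medskip
\noindent\textbf{Algorithm 1 (binning at one state).} The inputs are an outcome $Y$ and an integer $L\ge2$. Let $\sigma^2=\Var_\otimes\, y(C,M)$.
\begin{enumerate}
\item Give $\pi^*(s)$ its own bin. Partition the remaining actions by Lemma~\ref{lem:quant}, with $\Phi(a)=w(a,\cdot)\in L^2(\mu)$ and $D=2\delta$.
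\item Cut the interval of length $\sigma\sqrt L$ centered at $\Eo u$ into $L$ equal pieces. Let $u_L(m)$ be the midpoint nearest to $u(m)$.
\item Partition each level set of $u_L$ by Lemma~\ref{lem:quant}, with $\Phi(m)=(w_i(m))_i\in L^2(\bar p_b)$ and $D=2\delta$.
\end{enumerate}

In the sequential problem the relevant outcome is $R+\gamma\bar V(S')$, which itself depends on the bins. We resolve this circularity by randomizing among a few mediator partitions and taking a fixed point.

\section{Theoretical Guarantees}\label{sec:theory}

Throughout, $K\ge16$. Define
\[
\eta=\min\Big(1,\frac{\chi}{\sqrt{\log K}}\Big),\qquad \Psi=\min\big(H,\ \delta\eta H^{3/2}\big).
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Every model in $\mathfrak M(\delta,\chi,H)$ has a $K$-discretization with
\[
\mathrm{Err}\lesssim\Psi+\delta H^{3/2}K^{-1/8},\qquad
\mathrm{Reg}\lesssim\min(1,\delta\sqrt H)\,\Psi+\delta H^{3/2}K^{-1/8}.
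\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a model in $\mathfrak M(\delta,\chi,H)$ in which every $K$-discretization has
\[
\mathrm{Err}\gtrsim\Psi,\qquad \mathrm{Reg}\gtrsim\min(1,\delta\sqrt H)\,\Psi .
\]
\end{theorem}

The proofs are in Supplementary~\ref{s:upper} and~\ref{s:lower}. Several consequences follow. First, let $\chi<\infty$ and let $\varepsilon$ be sufficiently small. The least $K$ that achieves accuracy $\varepsilon$ throughout the class satisfies
\[
\log K\asymp\frac{\delta^2\chi^2H^3}{\varepsilon^2}\ \text{ for the value},\qquad
\log K\asymp\min(1,\delta^2H)\,\frac{\delta^2\chi^2H^3}{\varepsilon^2}\ \text{ for the regret}.
\]
Second, when $\chi=\infty$ the lower bounds do not depend on $K$. The front-door formula is valued for tolerating confounding of any strength, and discretization removes this property. Third, the error in Theorem~\ref{thm:lower} is an overestimate, so a penalty for sampling error does not give a valid lower bound on the value. Finally, randomized labels are used only to obtain the sharp dependence on $H$ and $\delta$. Hard bins achieve the same rate in $K$, as shown at the end of Supplementary~\ref{s:upper}.

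The bins of Theorem~\ref{thm:upper} are tailored to one reward. We next ask for bins that serve every outcome. Define
\[
\Xi=\delta\min\Bigg\{1,\sqrt{\frac{\log(1+\chi^2)}{\log\log K}}\Bigg\}.
\]

\begin{theorem}[Bins for all outcomes]\label{thm:kernel}
(i) Every model in $\mathfrak M(\delta,\chi,H)$ has a hard $K$-discretization, depending only on $p_b$ and $p_m$, with $\mathrm{Dist}\lesssim\Xi+\delta e^{-\sqrt{\log K}}$.
(ii) There is a model in $\mathfrak M(\delta,\chi,H)$ in which every $K$-discretization has $\mathrm{Dist}\gtrsim\Xi$.
\end{theorem}

The proof is in Supplementary~\ref{s:kernel}. By the definition of total variation, part (ii) says that bins fixed before the outcome is specified misreport the value of some label, for some binary outcome, by order $\Xi$. The two exponentials have separate causes. The action labels must be exponentially numerous in $\varepsilon^{-2}$ to block the confounder. The mediator label must then carry a constant amount of information about each of them.

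\section{A Synthetic Example}\label{sec:example}

The following one-step model can be analyzed exactly. Fix an integer $n\ge1$, an odd integer $d$, and $\theta\in(0,1]$.
\begin{enumerate}
\item The confounder $C=(k,\xi)$ is uniform on $\{1,\dots,n\}\times\{\pm1\}^d$.
\item The action is $A=(k,l,b)$, where $k$ is copied from $C$, $l$ is uniform on $\{1,\dots,d\}$, and $b\in\{\pm1\}$ has mean $\theta\xi_l$.
\item The mediator $M\in\{\pm1\}^{n\times d}$ has independent entries given $A$. The entry $M_{kl}$ has mean $\delta b$ and the others have mean zero.
\item The outcome is $G=\mathrm{sign}(\sum_{l'}\xi_{l'}M_{kl'})$, where $(k,\xi)=C$.
\end{enumerate}
For $n=1$, one may read $\xi$ as the time slots in which a rider needs a trip and $M$ as the slots that carry a discount. A promotion nudges one slot, and the rider is satisfied if the discounts match the needs in most slots. Online, $C$ and $M$ are independent, so $G$ has mean zero under every action.

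Let $\beta_d=2^{-(d-1)}\binom{d-1}{(d-1)/2}$, which is at least $(2d)^{-1/2}$.

\begin{proposition}\label{prop:gadget}
This model satisfies Assumption~\ref{as:overlap}, and Assumption~\ref{as:conf} with $\chi^2=n(1+\theta^2)-1$. The offline mean of $G$ is $\delta\theta\beta_d$. For every $K$-discretization,
\[
\sum_i\bar p_b(i)\,\bar\E(G|i)\ge\frac{\delta\theta\beta_d}{1+\delta}\Big(1-\frac{2\log K}{nd}\Big).
\]
\end{proposition}

The proof is in Supplementary~\ref{s:lower}. Take $n=1$, $d=101$ and $\delta=0.1$, so that there are 202 actions. With a million mediator bins, chosen in any way, front-door adjustment retains at least 66\% of the bias of making no adjustment.

\section{Discussion}\label{sec:disc}

We have determined the error of the best discretization of a confounded M2DP. The upper bounds are existence results. They use the true model, and we make no claim about learning the bins from data or computing them efficiently. The lower bounds are worst-case statements, and smooth low-dimensional mediators behave much better \citep{ou2026}.

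The obstruction is that actions and mediators are binned separately. Let $Y\in[0,1]$, let $J$ record $u(M)$ on a grid of $L$ intervals, and let $T$ record $w(A,M)$ on a grid of $L$ intervals. As in Lemma~\ref{lem:bias},
\[
\sum_t\PP_\otimes(T=t|j)\,\E(Y|t,j)=\Eo\{wQ/\Eo(w|T,J)\mid j\},
\]
which is within $4\delta/L$ of $\Eo(u|j)$ for every $\chi$. So $L^2$ cells suffice when the cells need not be rectangles. This is the generalized propensity score of \citet{imbens2000} with the mediator as the treatment. It suggests that extensions of PESCAL to large spaces should model $p_m$ at full resolution and coarsen only afterwards.

\newpage
\setcounter{section}{0}
\setcounter{lemma}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\Large\bf Supplementary Materials}\end{center}

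\section{Proof of Lemma \ref{lem:quant}}\label{s:quant}

Call the first term of the objective the distortion. Comparison with the one-cell partition shows that the entropy of $\mathcal P$ is at most $D^2/\lambda$. Hence the largest cell has mass $p^*\ge e^{-D^2/\lambda}$.

Merge another cell, of mass $p$, into the largest one. The distortion rises by at most $pD^2$, as one sees by keeping the centroid of the largest cell. The entropy falls by
\[
p\log\frac{p+p^*}{p}+p^*\log\frac{p+p^*}{p^*}\ge p\log\frac{p^*}{p}.
\]
Minimality gives $p\ge p^*e^{-D^2/\lambda}\ge 1/L$. So there are at most $L$ cells.

Now let $t>0$, and suppose that $\rho=\PP(f>t|B)$ is positive. Split $\{f>t\}$ off from $B$. The distortion falls by at least $\PP(B)\rho t^2$, and the entropy rises by at most $\PP(B)\rho\log(e/\rho)$. Thus $\rho\le e^{1-t^2/\lambda}$. Applying this to $-g$ as well gives $\PP(|f|>t|B)\le2e^{1-t^2/\lambda}$. Therefore
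\[
\E(f^2|B)\le\lambda(2+\log2)\le3\lambda,\qquad
\E\{e^{f^2/(2\lambda)}|B\}\le\int_0^\infty\min(1,2e/x^2)\,dx=2\sqrt{2e}\le5 .\eqno\square
\]

\section{Proof of Theorem \ref{thm:upper}}\label{s:upper}

The proof has four steps. We bound the bias at one state, choose the bins by a fixed point, sum the bias over time, and then refine the regret bound for small $\delta$. Take $L=\lfloor K^{1/4}\rfloor\ge2$.

\medskip\noindent\textbf{\textit{Step 1.}} For a sufficiently large absolute constant $C_1\ge1$, put
\[
\epsilon=C_1\delta(\eta+K^{-1/8}),\qquad \epsilon'=C_1\delta(\delta\eta+K^{-1/8}).
\]

\begin{lemma}\label{lem:one}
Algorithm 1 returns at most $L+1$ action bins, which do not depend on $Y$, and at most $L^2$ mediator bins. For all labels $i,i'$,
\begin{equation}\label{eq:one}
|b_i|\le\epsilon\sigma,\qquad |b_i-b_{i'}|\le\epsilon'\sigma .
\end{equation}
\end{lemma}

\begin{proof}
The counts follow from Lemma~\ref{lem:quant}. If $\sigma=0$ there is no bias, so assume $\sigma>0$. Put $\tau^2=3\lambda=24\delta^2/\log L$. We claim that for any $\psi$ with $|\psi|\le1$, any $f\in L^2(p_b)$ and any $g\in L^2(\mu)$,
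\begin{equation}\label{eq:bilinear}
|\Eo\{\psi(I,J)(w-\bar w)f(A)g(M)\}|\le2\tau\|f\|\|g\|.
\end{equation}
Write $w-\bar w=(w-w_I)+(w_I-\bar w)$. Given $I=i$, the first part contributes
\[
\Eo\big\{f(A)\,\langle w(A,\cdot)-w_i,\ \psi(i,J(\cdot))g\rangle_\mu\ \big|\ i\big\}.
\]
By Lemma~\ref{lem:quant} and Cauchy--Schwarz, this is at most $\tau\|g\|\,\Eo(f^2|i)^{1/2}$ in absolute value. Given $J=j$, the second part contributes
\[
\Eo\Big[g(M)\sum_i\bar p_b(i)\{w_i(M)-\bar w(i,j)\}\,\psi(i,j)\Eo(f|i)\ \Big|\ j\Big],
\]
which is likewise at most $\tau\|f\|\,\Eo(g^2|j)^{1/2}$ in absolute value. Averaging over $i$ and $j$ proves \eqref{eq:bilinear}.

Let $z=Q-u$. Since $v$ has mean one in each argument,
\[
z(a,m)=\Eo[v(a,C)\{y(C,m)-u(m)\}]=\Eo[\{v(a,C)-1\}\{y(C,m)-u(m)\}].
\]
Note that $\Eo(y-u)^2\le\sigma^2$, $\bar w\ge1/2$ and $|w-\bar w|\le2\delta$. The first expression gives $\Eo|z|\le\sigma$, so $z$ contributes at most $4\delta\sigma\|\phi\|_\infty$ to $|\Lambda(\phi)|$. With the second expression, apply \eqref{eq:bilinear} for each value of $C$, and then Cauchy--Schwarz over $C$. This bounds the same contribution by $4\tau\chi\sigma\|\phi\|_\infty$.

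Next, $\Var_\otimes u\le\sigma^2$ and $(x-t)_+\le x^2/(4t)$, so
\[
\Eo|u-u_L|\le\frac{\sigma}{2\sqrt L}+\Eo\Big(|u-\Eo u|-\frac{\sigma\sqrt L}2\Big)_+\le\frac{\sigma}{\sqrt L}.
\]
As $u_L$ is a function of $J$, replacing $u$ by $u-u_L$ changes neither $e_i$ nor the contribution of $u$ to $\Lambda$. Therefore
\[
|e_i|\le2\delta\sigma L^{-1/2},\qquad
|\Lambda(\phi)|\le\|\phi\|_\infty\,\delta\sigma\big\{20\min(1,\chi/\sqrt{\log L})+4L^{-1/2}\big\}.
\]
Apply Lemma~\ref{lem:bias}, first with $\phi=\bar w(i,\cdot)$ and then with $\phi=\bar w(i,\cdot)-\bar w(i',\cdot)$. These functions are bounded by $3/2$ and $2\delta$, respectively.
\end{proof}

\noindent\textbf{\textit{Step 2.}} Fix the action bins at every state. Let $\omega$ be a distribution on the finite set of mediator partitions with at most $L^2$ cells. It defines a randomized label: draw a partition from $\omega$, and report that partition together with the cell containing $M$. The resulting kernel $\bar\PP_\omega$ is linear in $\omega$.

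For $V\in[0,H]^{\mathcal S}$, let $Y_V=R+\gamma V(S')$. Let $\Omega_s(V)$ be the set of $\omega$ for which \eqref{eq:one} holds at $s$ with $Y=Y_V$. This set is compact and convex, and it is nonempty by Lemma~\ref{lem:one}. Its graph is closed because both sides of \eqref{eq:one} are continuous in $(V,\omega)$. Hence
\[
\mathcal T_s(V)=\big\{\max_i\bar\E_\omega(Y_V|s,i):\omega\in\Omega_s(V)\big\}
\]
is a nonempty compact subinterval of $[0,H]$, and $\mathcal T_s$ has a closed graph.

A correspondence from a compact convex subset of a Euclidean space to itself, with a closed graph and nonempty convex values, has a fixed point \citep{kakutani1941}. Applied to $\prod_s\mathcal T_s$, this gives $V$ and $\omega_s\in\Omega_s(V)$ with $V(s)=\max_i\bar\E_{\omega_s}(Y_V|s,i)$ for all $s$.

By Carath\'eodory's theorem, we may replace $\omega_s$ by a distribution on at most $L+2$ partitions without changing the vector $(\bar\E_{\omega_s}(Y_V|s,i))_i$. There are then at most $(L+2)L^2\le L^4\le K$ mediator labels. Since \eqref{eq:bellman} has a unique solution, $V=\bar V$. We have found a $K$-discretization that satisfies \eqref{eq:one} at every state with $Y=Y_{\bar V}$. Write $\sigma(s)$ for the corresponding value of $\sigma$.

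\medskip\noindent\textbf{\textit{Step 3.}} If $\epsilon\sqrt H>1$, then $\delta\sqrt H\gtrsim1$ and $H\lesssim\Psi+\delta H^{3/2}K^{-1/8}$, so the theorem is trivial. Assume from now on that $\epsilon\sqrt H\le1$. Then $\Psi=\delta\eta H^{3/2}$.

Let $\pi$ be a stationary policy over labels, with true mean reward $r^\pi$ and true transition matrix $P^\pi$. Put $\mathcal G^\pi=\sum_{t\ge0}(\gamma P^\pi)^t$. For a function $f$ of the state, let $\varsigma^\pi_f(s)$ be the standard deviation of $\gamma f(S')$ when $S'\sim P^\pi(s,\cdot)$.

\begin{lemma}\label{lem:var}
At every state, $\mathcal G^\pi\varsigma_f^\pi\le\big(2H\|f\|_\infty\,\mathcal G^\pi|f-\gamma P^\pi f|\big)^{1/2}$.
\end{lemma}

\begin{proof}
Let $g=f-\gamma P^\pi f$. Bounding the variance by the second moment about $f(s)$ gives $(\varsigma_f^\pi)^2\le\gamma P^\pi f^2-f^2+2fg$. Also $\mathcal G^\pi(\gamma P^\pi f^2-f^2)=-f^2\le0$. Cauchy--Schwarz completes the proof.
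\end{proof}

Under $\pi$, the law of $(C,M)$ has a density in $[1-\delta,1+\delta]$ with respect to the product law. So for any outcome $Y$,
\begin{equation}\label{eq:compare}
\Var_\otimes\E(Y|C,M)\le2\Var^\pi\E(Y|C,M)\le2\Var^\pi Y .
\end{equation}
In particular, $\sigma\le1+\sqrt2\,\varsigma^\pi_{\bar V}$.

Define $d^\pi=r^\pi+\gamma P^\pi\bar V-\bar V$. By \eqref{eq:bellman} and \eqref{eq:one}, $d^\pi\le\epsilon\sigma$ for every $\pi$, and $|d^{\bar\pi}|\le\epsilon\sigma$. Moreover $\mathcal G^\pi d^\pi=V^\pi-\bar V\ge-H$. Fix a starting state and let $\Sigma$ be the value of $\mathcal G^\pi\sigma$ there. Since $|d|=2d_+-d$, we get $\mathcal G^\pi|d^\pi|\le2\epsilon\Sigma+H$. Now apply Lemma~\ref{lem:var} to $\bar V$, using $\bar V-\gamma P^\pi\bar V=r^\pi-d^\pi$:
\[
\Sigma\le H+\sqrt{8H^3+8\epsilon H^2\Sigma}\le4H^{3/2}+\Sigma/2+4\epsilon H^2 .
\]
Hence $\Sigma\le16H^{3/2}$. Put $X=16\epsilon H^{3/2}$. Because $\pi^*(s)$ has its own bin, $\pi^*$ is a policy over labels. Taking $\pi=\pi^*$ and $\pi=\bar\pi$ gives
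\[
V^*-X\le\bar V\le V^{\bar\pi}+X\le V^*+X .
\]
Thus $\mathrm{Err}\le X$ and $\mathrm{Reg}\le2X$. This proves the value bound, and the regret bound when $\delta\sqrt H\ge1$.

\medskip\noindent\textbf{\textit{Step 4.}} Suppose $\delta\sqrt H<1$. Let $U=V^*-\bar V$ and $h=V^*-r^{\bar\pi}-\gamma P^{\bar\pi}V^*\ge0$. Then $\mathcal G^{\bar\pi}h=V^*-V^{\bar\pi}\le2X$, and $U-\gamma P^{\bar\pi}U=h+d^{\bar\pi}$. Since $\|U\|_\infty\le X$ and $\mathcal G^{\bar\pi}|d^{\bar\pi}|\le X$, Lemma~\ref{lem:var} gives $\mathcal G^{\bar\pi}\varsigma^{\bar\pi}_U\le\sqrt{6H}\,X$. On the other hand,
\[
h=(d^{\pi^*}-d^{\bar\pi})+\gamma(P^{\pi^*}-P^{\bar\pi})U\le\epsilon'\sigma+2\sqrt2\,\delta\,\varsigma_U^{\bar\pi}.
\]
The first term is bounded by the second part of \eqref{eq:one}, because $\bar\pi$ is greedy. The second is bounded by \eqref{eq:compare}, because the two densities of $(C,M)$ differ by at most $2\delta$. Applying $\mathcal G^{\bar\pi}$ yields
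\[
\mathrm{Reg}\le16\epsilon'H^{3/2}+7\delta\sqrt H\,X\lesssim\delta\sqrt H\,\Psi+\delta H^{3/2}K^{-1/8}.\eqno\square
\]

\noindent\textbf{Hard bins.} Run Algorithm 1 with $Y=Y_{V^*}$ and no randomization. Then $|b_i|\le\epsilon H$, and contraction gives $\mathrm{Err}\le\epsilon H^2$. Each $\bar\E(Y_{\bar V}|s,i)$ is therefore within $\epsilon H+\gamma\epsilon H^2=\epsilon H^2$ of $\E\{Y_{V^*}|s,do(i)\}$, so $\mathrm{Reg}\le2\epsilon H^3$.

\section{Proof of Theorem \ref{thm:lower}}\label{s:lower}

We first analyze the example of Section~\ref{sec:example}. We then use it to build a region that every discretization overvalues, and finally let the agent decide whether to enter that region.

\medskip\noindent\textbf{\textit{Step 1.}} We need the following standard bound.

\begin{lemma}\label{lem:rac}
Let $\zeta_1,\dots,\zeta_N$ be independent uniform signs, and let $J$ take at most $K$ values. Then $\sum_k\E\{\E(\zeta_k|J)^2\}\le2\log K$.
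\end{lemma}

\begin{proof}
By Pinsker's inequality, the $k$th term is at most twice the mutual information of $\zeta_k$ and $J$. By independence, these informations sum to at most the mutual information of $(\zeta_1,\dots,\zeta_N)$ and $J$, which is at most $\log K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gadget}]
The marginals $p_b$ and $\mu$ are uniform. For $a=(k,l,b)$, put $W=bm_{kl}$, so that $w=1+\delta W$. For $c=(k',\xi)$ we have $v=n\,\mathbf 1(k=k')(1+\theta b\xi_l)$, so $\Eo v^2=n(1+\theta^2)$. Each coordinate is pivotal for the majority with probability $\beta_d$, which gives $Q=\theta\beta_dW$. The offline mean is therefore $\Eo(wQ)=\delta\theta\beta_d$.

Let $\bar W=\Eo(W|I,J)$. By \eqref{eq:avg} and $\Eo W=0$,
\[
\sum_i\bar p_b(i)\bar\E(G|i)=\theta\beta_d\,\Eo\frac{(w-\bar w)W}{\bar w}=\delta\theta\beta_d\,\Eo\frac{1-\bar W^2}{\bar w}\ge\frac{\delta\theta\beta_d}{1+\delta}(1-\Eo\bar W^2).
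\]
By Jensen's inequality and Lemma~\ref{lem:rac}, $\Eo\bar W^2\le\Eo\{\Eo(W|A,J)^2\}\le2\log K/(nd)$.
\end{proof}

We now choose the parameters. Let
\[
\chi_0=\min(\chi,\sqrt{\log K}),\qquad \theta=\min(1,\chi_0),\qquad n=\max\{1,\lfloor(1+\chi_0^2)/2\rfloor\}.
\]
Then $n(1+\theta^2)-1\le\chi^2$, $\theta\sqrt n\ge\chi_0/2$ and $n\le\log K$. Let $d$ be the least odd integer with $nd\ge4\log K$. Then $nd\le6\log K$, so $\theta\beta_d\ge\theta\sqrt n/\sqrt{2nd}\ge\eta/7$. Hence every $K$-discretization has
\begin{equation}\label{eq:drift}
\sum_i\bar p_b(i)\bar\E(G|i)\ge\kappa:=\delta\eta/21 .
\end{equation}

\noindent\textbf{\textit{Step 2.}} Let $T$ be the odd integer in $[H,H+2)$. Since $H\ge2$, we have $\gamma^T\ge\gamma^{2H}\ge1/16$. Let $B=\lceil4\sqrt T\rceil\le5\sqrt T$. Create states $x\in\{-B,\dots,B\}$ with reward $(1+x/B)/2$. The endpoints are absorbing; all absorbing states have a single action and a single mediator value. Each interior state runs the example and moves to $x+G$. Under any policy the true state is a martingale, so $V^\pi(0)=H/2$.

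Now run the kernel $\bar\PP$ from $X_0=0$, with labels drawn from $\bar p_b$. By \eqref{eq:drift}, the drift is at least $\kappa$ before absorption. So $X_t$ is a martingale with variance at most $t$ plus a nondecreasing process starting at zero. It follows that $\E|X_T|\le\sqrt T+\E X_T$.

If $\PP(|X_T|=B)\ge1/2$, this gives $\E X_T\ge B/2-\sqrt T\ge B/4$. Otherwise $\E X_T\ge\kappa T/2\ge B\kappa\sqrt T/10$. Since $\E X_t$ is nondecreasing, in both cases
\[
\bar V(0)-\frac H2\ge\frac{\gamma^TH}{2}\cdot\frac{\E X_T}{B}\ge\frac{H\min(1,\kappa\sqrt H)}{320}=:2\Delta .
\]
As $\Delta\gtrsim\Psi$, the value bound follows.

\medskip\noindent\textbf{\textit{Step 3.}} Add an absorbing safe state with reward $1/2+\Delta/H$. Its value is $H/2+\Delta$ under both kernels. It is truly better than state $0$, but it looks worse under every discretization.

Add also decision states $(t,x)$, with $0\le t<T$, $|x|\le t$ and $x\equiv t \pmod 2$. They have reward zero and no confounder. The logged action is uniform on $\{\pm1\}$, the mediator lies in $\{\pm1\}$, and $w(a,m)=1+\delta am$. The next state is $(t+1,x+M)$. Here $(T,x)$ stands for state $0$ if $x>0$ and for the safe state if $x<0$.

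The function $\bar V(T,\cdot)$ is nondecreasing. Each $\bar V(t,x)$ is $\gamma$ times a weighted average of $\bar V(t+1,x-1)$ and $\bar V(t+1,x+1)$. By backward induction, every $\bar V(t,\cdot)$ is nondecreasing. So at each decision state, either all labels tie or $\bar\pi$ maximizes $\bar\E(M|i)$.

Let $a_i=\E(A|i)$ and $m_j=\E(M|j)$. Then $\bar w(i,j)=1+\delta a_im_j$, and
\[
\bar\E(M|i)=\Eo\{(1+\delta a_im_J)\varphi(m_J)\},\qquad \varphi(m)=\Eo\frac{m+\delta a_I}{1+\delta a_Im}.
\]
The function $\varphi$ is increasing and $\Eo m_J=0$, so $\Eo\{m_J\varphi(m_J)\}\ge0$. Thus $\bar\E(M|i)$ is a nondecreasing affine function of $a_i$. Either all labels tie, or $\bar\pi$ picks the labels with the largest $a_i$. In both cases the executed action has nonnegative mean. By coupling with a simple random walk, $\bar\pi$ reaches state $0$ from $(0,0)$ with probability at least $1/2$.

Compare this with the policy that always plays $-1$. Let $p(\rho)$ be the probability that $T$ independent signs of mean $\rho$ have a positive sum. For $|\rho|\le T^{-1/2}$,
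\[
p'(\rho)=\frac T2\,\beta_T(1-\rho^2)^{(T-1)/2}\ge\frac{\sqrt T}{6}.
\]
So this policy reaches state $0$ with probability $p(-\delta)\le1/2-\min(1,\delta\sqrt T)/6$. Therefore
\[
\mathrm{Reg}\ge\gamma^T\Delta\,\min(1,\delta\sqrt T)/6\gtrsim\min(1,\delta\sqrt H)\,\Psi.\eqno\square
\]

\section{Proof of Theorem \ref{thm:kernel}}\label{s:kernel}

Step 1 proves part (i). Step 2 constructs the model for part (ii). Steps 3 and 4 treat coarse and fine action labels, respectively.

\medskip\noindent\textbf{\textit{Step 1.}} Let $L=\max(2,\lfloor\sqrt{\log K}\rfloor)$ and $L'=\lfloor K^{1/L}\rfloor$. Then $\log L\gtrsim\log\log K$ and $L'\gtrsim e^{\sqrt{\log K}}$. At each state, partition the actions by Lemma~\ref{lem:quant} with $\Phi(a)=w(a,\cdot)\in L^2(\mu)$ and $\lambda=8\delta^2/\log L$. Cut $[1-\delta,1+\delta]$ into $L'$ equal intervals, and bin each mediator $m$ by the list of intervals containing the numbers $w_i(m)$. This uses at most $(L')^L\le K$ bins and ensures $|w_i(M)-\bar w(i,J)|\le2\delta/L'$ for every $i$.

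Let $Y\in[0,1]$ be any outcome, fix a label $i_0$, and put $\phi=\bar w(i_0,\cdot)$. Since $\phi/\bar w\le3$, Lemma~\ref{lem:bias} gives $|b_{i_0}|\le8\delta$. Splitting $w-\bar w=(w-w_I)+(w_I-\bar w)$ also gives
\[
|b_{i_0}|\le\frac{8\delta}{L'}+3\,|\Eo\{v(A,C)f(A,C)\}|,
\]
where, for $a$ in bin $i$,
\[
f(a,c)=\Big\langle w(a,\cdot)-w_i,\ \frac{\phi(J(\cdot))\,y(c,\cdot)}{3\bar w(i,J(\cdot))}\Big\rangle_\mu .
\]
The second vector has norm at most one and depends only on $(i,c)$. So $\Eo f=0$, and Lemma~\ref{lem:quant} gives $\Eo f^2\le3\lambda$ and $\Eo e^{f^2/(2\lambda)}\le5$.

For $\chi\le1$, use $|\Eo(vf)|=|\Eo\{(v-1)f\}|\le\chi\sqrt{3\lambda}$. For $1<\chi<\infty$, Jensen's inequality and Cauchy--Schwarz give
\[
|\Eo(vf)|^2\le\Eo(vf^2)\le4\lambda\log\Eo\{ve^{f^2/(4\lambda)}\}\le2\lambda\log\{5(1+\chi^2)\}.
\]
In both cases $|\Eo(vf)|^2\lesssim\lambda\log(1+\chi^2)$. Taking the supremum over $Y$ and $i_0$ proves (i).

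\medskip\noindent\textbf{\textit{Step 2.}} Put
\[
N=\lceil4608\log(2K)\rceil,\quad d=\lceil64\log(2N)\rceil,\quad \theta^2=\tfrac12\min\{1,\log(1+\chi^2)/d\}.
\]
Then $\nu:=\sqrt{2\log(2K)/N}\le1/48$ and $d\lesssim\log\log K$. It suffices to show that $\mathrm{Dist}\ge\delta\theta/32$.

There exist $x_1,\dots,x_N\in\{\pm1\}^d$ with $|\langle x_a,x_{a'}\rangle|\le d/4$ for $a\ne a'$. Indeed, by Hoeffding's inequality, a uniformly random choice fails with probability at most $N^2e^{-d/32}\le1/4$. Set $x_{-a}=-x_a$.

The model has one non-absorbing state, and all rewards are zero. The logged action is uniform on $\{\pm1,\dots,\pm N\}$. Given $A=a$, the confounder $C\in\{\pm1\}^d$ has independent coordinates with mean vector $\theta x_a$. This joint law defines $p_c$ and $p_a$. Pairing $a$ with $-a$ and using the inequality of arithmetic and geometric means gives $p_c(c)\ge2^{-d}(1-\theta^2)^{d/2}$. Hence
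\[
\Eo v^2=\sum_{a,c}p_b(a)\frac{\PP(c|a)^2}{p_c(c)}\le\frac{(1+\theta^2)^d}{(1-\theta^2)^{d/2}}\le e^{2d\theta^2}\le1+\chi^2,
\]
so Assumption~\ref{as:conf} holds.

The mediator is $M=(l,b,F)\in\{1,\dots,d\}\times\{\pm1\}\times\{\pm1\}^N$, with the convention $F_{-a}=-F_a$. Given $A=a$, its density with respect to the uniform law is
\[
w=1+\frac\delta2(W_1+W_2),\qquad W_1=b\,x_{al},\quad W_2=F_a .
\]
By symmetry $\mu$ is uniform, so Assumption~\ref{as:overlap} holds. The next state is $(G,F)$, where $G=bC_l$.

Fix a $K$-discretization. For $1\le a\le N$, let $\alpha_i(a)=\PP(A=a|i)-\PP(A=-a|i)$. Then
\begin{equation}\label{eq:alpha}
\|\alpha_i\|_1\le1,\qquad\sum_i\bar p_b(i)\alpha_i(a)=0,\qquad\sum_i\bar p_b(i)|\alpha_i(a)|\le1/N .
\end{equation}

\noindent\textbf{\textit{Step 3.}} Suppose $\E\|\alpha_I\|_2^2\le1/4$. Consider the outcome $G$. It has mean zero under every intervention, because $\E C=0$. Offline, $Q=\theta W_1$. By \eqref{eq:avg},
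\[
\sum_i\bar p_b(i)\bar\E(G|i)=\frac{\delta\theta}2\,\Eo\frac{\Var_\otimes(W_1|I,J)+\Cov_\otimes(W_1,W_2|I,J)}{\bar w}.
\]
We have $\E(x_A|i)=\sum_a\alpha_i(a)x_a$, so near-orthogonality gives $\|\E(x_A|i)\|^2/d\le\|\alpha_i\|_2^2+1/4$. Conditioning further on $M$,
\[
\Eo\Var_\otimes(W_1|I,J)\ge1-\E\|\E(x_A|I)\|^2/d\ge1/2 .
\]
The covariance is at most $|\Eo(W_1W_2|I,J)|+|\Eo(W_2|I,J)|$ in absolute value. Under $\mu$, each of the families $(F_a)_{a\le N}$ and $(b\,x_{al}F_a)_{a\le N}$ consists of independent uniform signs. Conditioning further on $A$ and applying Lemma~\ref{lem:rac} bounds the expectation of each of the two terms by $\nu$. Since $1/2\le\bar w\le3/2$,
\[
\sum_i\bar p_b(i)\bar\E(G|i)\ge\frac{\delta\theta}2\Big(\frac13-4\nu\Big)\ge\frac{\delta\theta}8 .
\]
As $|G|\le1$, it follows that $\mathrm{Dist}\ge\delta\theta/16$.

\medskip\noindent\textbf{\textit{Step 4.}} Suppose $\E\|\alpha_I\|_2^2>1/4$. For label $i$, consider the outcome $h_i=\sum_a\alpha_i(a)F_a\in[-1,1]$. Its true mean under $do(i)$ is $\frac\delta2\|\alpha_i\|_2^2$, whose average over $i$ exceeds $\delta/8$.

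By Lemma~\ref{lem:bias} and the second relation in \eqref{eq:alpha}, the average binned mean is
\[
\sum_i\bar p_b(i)\bar\E(h_i|i)=\Eo\Big(\frac w{\bar w}\,Z_J\Big),\qquad Z_j=\sum_i\bar p_b(i)\{\bar w(i,j)-1\}h_i .
\]
By the third relation in \eqref{eq:alpha}, each $Z_j$ is a linear combination of $F_1,\dots,F_N$ with coefficients at most $\delta/N$ in absolute value. It is therefore sub-Gaussian with variance proxy $\delta^2/N$. The maximal inequality over the $K$ labels gives $\Eo\max_j|Z_j|\le\delta\nu$. Since $w/\bar w\le3$, the average binned mean is at most $3\delta\nu\le\delta/16$.

Some label thus has an error of at least $\delta/16$ on an outcome in $[-1,1]$. Hence $\mathrm{Dist}\ge\delta/32\ge\delta\theta/32$, which proves (ii). \hfill$\square$

\end{document}
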